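\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pe}{\overline{p}_{e}}

\begin{document}

\title{A short proof of simultaneous decoding for classical-quantum multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding for a quantum interference channel calls for a decoder that recovers
several independently generated codewords at once. Fawzi, Hayden, Savov, Sen,
and Wilde constructed such a decoder for two senders from nested typical
projectors. Sen later handled any number of senders by tilting subspaces in an
enlarged Hilbert space.

Here we give a short proof for any fixed number of senders, valid for every
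memoryless channel with finite classical input alphabets and a
finite-dimensional quantum output. The decoder is the ordinary square-root
measurement of the output states, and the analysis uses no typical projectors,
binary tests, or auxiliary systems. It bounds the entropy of the output of a
random code by applying one inequality to each sender in turn. The Han-Kobayashi
inner bound for interference channels with such inputs and outputs follows, as
does the achievability of the ``strong'' interference region. An example shows
that the latter region, contrary to its original statement, can be smaller than
the capacity region.
\end{abstract}

\section{Introduction}

The classical multiple access channel has a very economical coding theorem. Each
sender draws a codebook at random, the receiver looks for a tuple of codewords
that is jointly typical with the output, and every set of messages that could be
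wrong contributes one rate constraint~\cite{EGK11}. The codebooks need not be
adapted to a decoding order, so they can serve several receivers. Han and
Kobayashi built their inner bound for the interference channel on this
feature~\cite{HK81}.

For channels with quantum outputs, Winter found the capacity region by successive
decoding and time sharing~\cite{W01}. Simultaneous decoding proved harder,
because the projectors that rule out the different kinds of error need not
commute. Fawzi, Hayden, Savov, Sen, and Wilde overcame this for two senders in
the central theorem of their paper on the quantum interference
channel~\cite[Theorem~2]{FHSSW}. They nest three typical projectors in the
measurement, apply a fourth to the state, and treat each kind of error with its
own argument. The three-sender case, which they needed for the Han-Kobayashi
region, remained a conjecture~\cite[Conjecture~4]{FHSSW}. Sen gave another
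two-sender proof by sequential decoding and reached the Han-Kobayashi region
without the conjecture~\cite{S12}.

Sen eventually solved the problem for any number of senders with his method of
tilting, smoothing, and augmentation~\cite{S21}. Cheng then found a very short
analysis of the square-root measurement~\cite{C23}. For two senders it bounds the
error by that of a test against a \emph{sum} of three alternatives, which leaves
the task of passing to three separate rate constraints. Kubo and Nagaoka meet the
same sum in their general capacity formulas, and they rely on Sen's bound for the
separate constraints~\cite{KN26}. The simplest complete treatment of many senders
that we know is Wilde's~\cite{W26}. It attaches auxiliary labels to the states,
combines Stein tests through a Gram-matrix estimate for tilted subspaces, applies
Cheng's inequality, and removes the labels again. Multiparty typicality, once
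expected to give a direct route, was recently disproved by Collins~\cite{Col26}.

These proofs all work by finding a test that accepts the true message and rejects
every kind of false one. We avoid that step. A code is decodable as soon as its
average output state has nearly the largest entropy that the number of codewords
allows, and this entropy can be estimated one sender at a time.

\section{Summary of Results}

All channels in this paper are memoryless, with finite classical input alphabets
and finite-dimensional quantum outputs.

\begin{itemize}
\item Our main contribution is a short proof of the two-sender simultaneous
decoding theorem of Ref.~\cite{FHSSW}, with the same random codebooks and the
same rate region (Theorem~\ref{thm:two}). The decoder is the square-root
measurement of the unmodified output states, and its expected error decays
exponentially. The whole argument consists of Lemma~\ref{lem:split}, the proof of
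Theorem~\ref{thm:two}, and two standard estimates whose brief proofs are in the
appendices.

\item The same proof covers any fixed number of senders and coded time-sharing
(Theorem~\ref{thm:many}). It thus gives Corollary~3 and Conjecture~4 of
Ref.~\cite{FHSSW}, and with them the Han-Kobayashi inner bound
(Theorem~\ref{thm:HK}). These rate regions are known~\cite{S12,S21}, and the
contribution lies in the proof.

\item The achievability half of the ``strong'' interference
theorem~\cite[Theorem~11]{FHSSW} follows as a special case. We do not reprove its
converse half, which is independent of simultaneous decoding, because
Example~\ref{ex:strong} shows that it is false as stated.
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:task} fix the notation and the coding
problem. Section~\ref{sec:MAC} proves the decoding theorems, and
Section~\ref{sec:QIC} applies them to the interference channel. The last section
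records what the method leaves open.

\section{Notation}\label{sec:notation}

Logarithms are natural, so rates are in nats. The entropy of a state is
$H(\sigma)\equiv-\Tr\{\sigma\ln\sigma\}$, and conditional entropies and mutual
informations have their usual meanings. Random states take finitely many values.
For a state $\sigma$ and a number $t\geq0$, define
\[
\Phi_{t}(\sigma)\equiv\Tr\{\sigma\ln(I+t\sigma)\}.
\]
This quantity is near zero when the eigenvalues of $\sigma$ are far below $1/t$,
and near $\ln t-H(\sigma)$ when the nonzero ones are far above $1/t$.

We use two textbook facts~\cite{Car10}. The first is the operator concavity of
the logarithm: $\E\ln K\leq\ln\E K$ for a random positive definite operator $K$.
The second concerns the relative entropy
$D(K\Vert K')\equiv\Tr\{K(\ln K-\ln K')\}$ of positive definite operators:
\begin{equation}
D(K+C\,\Vert\,K'+C)\leq D(K\Vert K')\qquad\text{for all }C\geq0.
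\label{eq:DP}
\end{equation}
This is monotonicity under partial trace, applied to $K\oplus C$ and
$K'\oplus C$.

\section{The Information Processing Task}\label{sec:task}

A classical-quantum multiple access channel maps the letters $x_{1},\ldots,x_{k}$
of $k$ senders to a state $\rho_{x_{1},\ldots,x_{k}}$ of a system $B$. Sender~$j$
has a codebook of $M_{j}$ words of length $n$. A message tuple $m$ selects one
word from each codebook, and the receiver obtains the tensor product $\sigma_{m}$
of the $n$ resulting outputs. If there are $N=M_{1}\cdots M_{k}$ tuples and the
receiver applies a positive operator-valued measure (POVM) $\{\Lambda_{m}\}$, the
average error probability is
\[
\pe\equiv1-\frac{1}{N}\sum_{m}\Tr\{\Lambda_{m}\sigma_{m}\}.
\]
The \emph{square-root measurement} of the states $\sigma_{m}$ is
\begin{equation}
\Lambda_{m}\equiv G^{-1/2}\sigma_{m}G^{-1/2},\qquad G\equiv\sum_{m}\sigma_{m}.
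\label{eq:SRM}
\end{equation}
We work on the support of $G$. Its kernel is never observed and may be assigned
to any outcome.

An interference channel $x_{1},x_{2}\rightarrow\rho_{x_{1},x_{2}}^{B_{1}B_{2}}$
has two receivers, and Receiver~$i$ must recover the message of Sender~$i$ from
$B_{i}^{n}$. We call $(R_{1},R_{2})$ \emph{achievable} if, for all
$\delta,\epsilon>0$ and all large $n$, some code gives Sender~$i$ at least
$e^{n(R_{i}-\delta)}$ messages and has average probability at most $\epsilon$
that either receiver errs.

\section{Simultaneous Decoding for the Quantum Multiple Access Channel}
\label{sec:MAC}

\subsection{Averaging over One Codebook}

The following lemma replaces an average over a random codebook by two simpler
objects: a single codeword and the exact mean.

\begin{lemma}[Splitting]\label{lem:split}
Let $\sigma_{1},\ldots,\sigma_{N}$ be independent and identically distributed
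(IID) random states with mean $\overline{\sigma}$. For every $t\geq0$,
\[
\E\,\Phi_{Nt}\Big(\frac{1}{N}\sum_{i=1}^{N}\sigma_{i}\Big)
\leq\E\,\Phi_{t}(\sigma_{1})+\Phi_{(N-1)t}(\overline{\sigma}).
\]
\end{lemma}

\begin{proof}
For $A,C\geq0$, two applications of (\ref{eq:DP}) give
\begin{align}
\Tr\{A[\ln(I+A+C)-\ln(I+C)]\}
&=D(I+A+C\,\Vert\,I+C)+D(I+C\,\Vert\,I+A+C)\nonumber\\
&\leq D(I+A\,\Vert\,I)+D(I\,\Vert\,I+A)\nonumber\\
&=\Tr\{A\ln(I+A)\}.\label{eq:trace}
\end{align}
We may assume $t>0$. Take $A=t\sigma_{1}$ and $C=t\sum_{i\geq2}\sigma_{i}$. Then
\begin{align*}
\E\,\Phi_{Nt}\Big(\frac{1}{N}\sum_{i}\sigma_{i}\Big)
&=\E\Tr\{\sigma_{1}\ln(I+t\sigma_{1}+C)\}\\
&\leq\E\,\Phi_{t}(\sigma_{1})+\Tr\{\overline{\sigma}\;\E\ln(I+C)\}\\
&\leq\E\,\Phi_{t}(\sigma_{1})
+\Tr\{\overline{\sigma}\ln(I+(N-1)t\overline{\sigma})\}.
\end{align*}
The equality holds by symmetry among the $\sigma_{i}$. The next line uses
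(\ref{eq:trace}) and the independence of $\sigma_{1}$ and $C$, and the last uses
operator concavity.
\end{proof}

The use of relative entropy is only a convenience.\footnote{Here is a direct
proof of (\ref{eq:trace}). For $u\geq1$ put $Z=A^{1/2}(uI+C)^{-1}A^{1/2}$. The
resolvent identity gives $A^{1/2}(uI+C+A)^{-1}A^{1/2}=Z(I+Z)^{-1}$. The integral
formula for the logarithm then turns the left side of (\ref{eq:trace}) into
$\int_{1}^{\infty}\Tr\{Z^{2}(I+Z)^{-1}\}\,du$. Since $0\leq Z\leq A/u$ and
$z^{2}/(1+z)$ is increasing, the integrand is largest when $C=0$.} The
ingredients of the lemma have appeared before. Symmetry followed by Jensen's
inequality is the usual opening of a relative entropy covering bound, as in
Hayashi's work~\cite{H15}. Expressions like the left side of (\ref{eq:trace}) are
studied for that purpose in Refs.~\cite{CGHHL,G26}, and Gour notes that they obey
data processing~\cite{G26}. Inequality (\ref{eq:trace}) also follows from Ando's
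majorization theorem~\cite{A88}, and the lemma has the form of Rosenthal's moment
inequality~\cite{R70}. What matters here is that the same functional occurs on
both sides with coefficient one, so the lemma can be iterated.

\subsection{Two Senders}

\begin{theorem}[Two-Sender Simultaneous Decoding~\cite{FHSSW}]\label{thm:two}
Fix a channel $x,y\rightarrow\rho_{x,y}$, distributions $p_{X}$ and $p_{Y}$, and
$\delta>0$. Suppose that
\begin{equation}
R_{1}\leq I(X;B|Y),\qquad R_{2}\leq I(Y;B|X),\qquad R_{1}+R_{2}\leq I(XY;B),
\label{eq:rates}
\end{equation}
evaluated on the state
$\sum_{x,y}p_{X}(x)p_{Y}(y)\,|x,y\rangle\langle x,y|^{XY}\otimes\rho_{x,y}^{B}$.
Draw $L\leq\lceil e^{n(R_{1}-\delta)}\rceil$ codewords from $p_{X}^{\otimes n}$
and $M\leq\lceil e^{n(R_{2}-\delta)}\rceil$ codewords from $p_{Y}^{\otimes n}$,
all independently. Then the expected error $\E\,\pe$ of the square-root
measurement tends to zero exponentially in $n$.
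\end{theorem}

\begin{proof}
\textbf{Codewords}. Call the codewords $X^{n}(l)$ and $Y^{n}(m)$, and let
$\sigma_{l,m}$ be the output for the pair $(l,m)$. A dot in place of an index
means that the corresponding codeword has been averaged over its distribution.
For instance,
\[
\sigma_{l,\bullet}=\bigotimes_{i=1}^{n}\sum_{y}p_{Y}(y)\,\rho_{X_{i}(l),y}.
\]
Each of $\sigma_{1,1}$, $\sigma_{\bullet,1}$, $\sigma_{1,\bullet}$,
$\sigma_{\bullet,\bullet}$ is a tensor product of $n$ IID states. The expected
entropy of one factor is, respectively, $h\equiv H(B|XY)$, $H(B|Y)$, $H(B|X)$,
and $H(B)$.

\textbf{Measurement}. The receiver applies (\ref{eq:SRM}) to the states
$\sigma_{l,m}$. Let $\tau\equiv\frac{1}{LM}\sum_{l,m}\sigma_{l,m}$. The error of
this measurement is at most the entropy of the message given the output
(Lemma~\ref{lem:SRM} in Appendix~\ref{app:SRM}). Hence, for every $t>0$,
\begin{equation}
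\E\,\pe\leq nh+\E\Tr\{\tau\ln(LM\tau)\}\leq nh-\ln t+\E\,\Phi_{LMt}(\tau),
\label{eq:start}
\end{equation}
where the second step is the scalar inequality $\ln u\leq\ln(1+tu)-\ln t$.

\textbf{Error Analysis}. Given the first codebook, $\tau$ is the average of the
$M$ IID states $\frac{1}{L}\sum_{l}\sigma_{l,m}$. Lemma~\ref{lem:split}, with
$Lt$ in place of $t$, yields
\[
\E\,\Phi_{LMt}(\tau)\leq
\E\,\Phi_{Lt}\Big(\frac{1}{L}\sum_{l}\sigma_{l,1}\Big)
+\E\,\Phi_{L(M-1)t}\Big(\frac{1}{L}\sum_{l}\sigma_{l,\bullet}\Big).
\]
Given $Y^{n}(1)$, each argument on the right is an average of $L$ IID states.
Applying the lemma to both, we obtain
\begin{equation}
\E\,\Phi_{LMt}(\tau)\leq\E\,\Phi_{t}(\sigma_{1,1})
+\E\,\Phi_{(L-1)t}(\sigma_{\bullet,1})
+\E\,\Phi_{(M-1)t}(\sigma_{1,\bullet})
+\Phi_{(L-1)(M-1)t}(\sigma_{\bullet,\bullet}).
\label{eq:four}
\end{equation}
Now choose $t=e^{n(h+\delta/2)}$. The three conditions (\ref{eq:rates}) imply
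\[
(L-1)t\leq e^{n(H(B|Y)-\delta/2)},\qquad
(M-1)t\leq e^{n(H(B|X)-\delta/2)},\qquad
(L-1)(M-1)t\leq e^{n(H(B)-\delta/2)}.
\]
By the scalar Chernoff estimate of Lemma~\ref{lem:iid} in Appendix~\ref{app:iid},
the last three terms of (\ref{eq:four}) are exponentially small, and the first is
at most $\ln t-nh$ plus an exponentially small term. The quantity $\ln t-nh$
cancels in (\ref{eq:start}), which completes the proof.
\end{proof}

The four terms of (\ref{eq:four}) correspond to the four error events of the
classical proof. Each depends only on the eigenvalues of a single state, so the
relative position of the four eigenbases never matters. In Ref.~\cite{FHSSW} the
four projectors meet inside one trace, which is why their order has to be chosen
with care and why a third sender causes trouble. Here a further sender costs one
more round of Lemma~\ref{lem:split}. Treating the users one at a time is similar
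in spirit to the telescoping arguments for multiuser decoupling and convex
splitting~\cite{CW23,CGB23}, which concern covering rather than decoding.

\subsection{Any Number of Senders}

We include a time-sharing variable $Q$ with a finite alphabet, on which the
channel may also depend. The sequence $Q^{n}$ is part of the code and is known to
all parties. For $S\subseteq\{1,\ldots,k\}$, write $X_{S}=(X_{j})_{j\in S}$.

\begin{theorem}[$k$-Sender Simultaneous Decoding]\label{thm:many}
Fix states $\rho_{q,x_{1},\ldots,x_{k}}^{B}$, a distribution
$p(q)\prod_{j}p_{j}(x_{j}|q)$, and $\delta>0$. Suppose that, in the resulting
classical-quantum state,
\[
\sum_{j\in S}R_{j}\leq I(X_{S};B|X_{S^{c}}Q)
\qquad\text{for every nonempty }S\subseteq\{1,\ldots,k\}.
\]
Draw $Q^{n}$ from $p^{\otimes n}$. Given $Q^{n}$, draw
$M_{j}\leq\lceil e^{n(R_{j}-\delta)}\rceil$ codewords for Sender~$j$ from
$\prod_{i}p_{j}(\,\cdot\,|Q_{i})$, all independently. Then the expected error of
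the square-root measurement tends to zero exponentially in $n$.
\end{theorem}

\begin{proof}
Let $\tau$ be the average of the $N=M_{1}\cdots M_{k}$ output states. Let
$\sigma^{S}$ be the output for the message $(1,\ldots,1)$, averaged over the
codewords of the senders in $S$ with $Q^{n}$ held fixed. Put
$N_{S}\equiv\prod_{j\in S}(M_{j}-1)$, with $N_{\emptyset}=1$. We claim that
\begin{equation}
\E\,\Phi_{Nt}(\tau)\leq\sum_{S\subseteq\{1,\ldots,k\}}\E\,\Phi_{N_{S}t}(\sigma^{S})
\qquad\text{for all }t\geq0.
\label{eq:all}
\end{equation}
We fix $Q^{n}$ and prove this by induction on $k$, for an arbitrary map from
tuples of codewords to states. For $k=0$ it is an equality. For $k\geq1$,
condition on the first $k-1$ codebooks and set $N'=N/M_{k}$.
Lemma~\ref{lem:split} gives
\[
\E\,\Phi_{Nt}(\tau)\leq\E\,\Phi_{N't}(\tau_{1})
+\E\,\Phi_{N'(M_{k}-1)t}(\tau_{\bullet}).
\]
Here $\tau_{1}$ and $\tau_{\bullet}$ are the average outputs of the first $k-1$
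codebooks when the last input is, respectively, frozen at its first codeword or
averaged over its distribution. Apply the induction hypothesis to the first term,
given that codeword, and to the second term with $(M_{k}-1)t$ in place of $t$.
This produces the terms of (\ref{eq:all}) with $k\notin S$ and with $k\in S$,
respectively.

With $Q^{n}$ random again, $\sigma^{S}$ is a product of $n$ IID states of
expected entropy $h_{S}\equiv H(B|X_{S^{c}}Q)$, and
$I(X_{S};B|X_{S^{c}}Q)=h_{S}-h_{\emptyset}$. As in (\ref{eq:start}),
\[
\E\,\pe\leq nh_{\emptyset}-\ln t+\E\,\Phi_{Nt}(\tau).
\]
Take $t=e^{n(h_{\emptyset}+\delta/2)}$, so that $N_{S}t\leq e^{n(h_{S}-\delta/2)}$
for $S\neq\emptyset$. By Lemma~\ref{lem:iid}, the right side of (\ref{eq:all}) is
at most $\ln t-nh_{\emptyset}$ plus $2^{k}$ exponentially small terms.
\end{proof}

\section{The Quantum Interference Channel}\label{sec:QIC}

\subsection{The Han-Kobayashi Inner Bound}

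Sender~$i$ forms the input $x_{i}=f_{i}(u_{i},w_{i})$ from a personal variable
$U_{i}$ and a common variable $W_{i}$. Receiver~$i$ decodes the three variables
in $\mathcal{V}_{i}\equiv\{U_{i},W_{1},W_{2}\}$. The reduction to two multiple
access channels is that of Refs.~\cite{HK81,FHSSW}.

\begin{theorem}[Han-Kobayashi Region]\label{thm:HK}
Let $Q,U_{1},W_{1},U_{2},W_{2}$ have finite alphabets, with the last four
independent given $Q$, and let $B_{1}B_{2}$ be the channel output for the inputs
$f_{i}(U_{i},W_{i})$. Assign a rate $r(V)\geq0$ to each of the four variables.
Suppose that
\[
\sum_{V\in\mathcal{A}}r(V)\leq
I(\mathcal{A};B_{i}\,|\,\mathcal{V}_{i}\setminus\mathcal{A},Q)
\]
for $i=1,2$ and every nonempty $\mathcal{A}\subseteq\mathcal{V}_{i}$. Then
$(r(U_{1})+r(W_{1}),\,r(U_{2})+r(W_{2}))$ is achievable.
\end{theorem}

\begin{proof}
Generate $Q^{n}$ and four codebooks of sizes $\lceil e^{n(r(V)-\delta)}\rceil$ as
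in Theorem~\ref{thm:many}. The senders apply $f_{1}$ and $f_{2}$ letter by
letter. Receiver~1 uses the square-root measurement for the three-sender channel
\[
q,u_{1},w_{1},w_{2}\rightarrow\sum_{u_{2}}p(u_{2}|q)\,
\rho_{f_{1}(u_{1},w_{1}),f_{2}(u_{2},w_{2})}^{B_{1}}.
\]
This measurement does not depend on the $U_{2}$ codebook. Averaging over that
codebook shows that its expected error on the true channel equals its expected
error on the displayed one, which tends to zero by Theorem~\ref{thm:many}. The
same holds for Receiver~2. By the union bound, some choice of $Q^{n}$ and the
codebooks makes the probability that either receiver errs tend to zero. Finally,
$\delta>0$ is arbitrary.
\end{proof}

\subsection{Strong Interference}

Taking $U_{i}$ constant and $W_{i}=X_{i}$ gives the simultaneous decoding inner
bound~\cite[Theorem~10]{FHSSW}. A channel has ``strong'' interference if
\begin{equation}
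I(X_{1};B_{1}|X_{2})\leq I(X_{1};B_{2}|X_{2}),\qquad
I(X_{2};B_{2}|X_{1})\leq I(X_{2};B_{1}|X_{1})
\label{eq:SI}
\end{equation}
for all independent inputs. That inner bound then becomes the union, over
distributions $p(q)p(x_{1}|q)p(x_{2}|q)$, of the regions
\begin{equation}
R_{1}\leq I(X_{1};B_{1}|X_{2}Q),\qquad R_{2}\leq I(X_{2};B_{2}|X_{1}Q),\qquad
R_{1}+R_{2}\leq\min_{i}I(X_{1}X_{2};B_{i}|Q).
\label{eq:SI-region}
\end{equation}

Theorem~11 of Ref.~\cite{FHSSW} asserts that this union is the capacity region,
and refers to the classical argument for the converse. That argument extends
(\ref{eq:SI}) to blocks of inputs by conditioning on other channel
outputs~\cite{CEG87}, a step that is unavailable when those outputs are quantum.
The next example shows that the conclusion can fail. It is related to the
non-additivity that Tikku, Berta, and Renes found for classical-quantum wiretap
channels~\cite{TBR20}.

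\begin{example}\label{ex:strong}
Let $\eta\in(0,1/2)$ be small, put $\kappa\equiv\eta(1-\eta)\ln(1/\eta)$, and
define $b\in(0,1)$ by $b^{2}/(1-b^{2})=\kappa$. Both inputs are bits. Receiver~1
obtains $x_{2}$ together with a bit $Z$, equal to $x_{1}$ flipped with
probability $(1-b)/2$. Receiver~2 obtains the qubit
$|\psi_{x_{1}\oplus x_{2}}\rangle$, where
\[
|\psi_{x}\rangle\equiv\sqrt{1-\eta}\,|0\rangle+(-1)^{x}\sqrt{\eta}\,|1\rangle.
\]

We first check (\ref{eq:SI}). The second condition holds because
$I(X_{2};B_{1}|X_{1})=H(X_{2})$. For the first, let $p=\Pr\{X_{1}=1\}$ and
$w=4p(1-p)$. Bounding relative entropy by the $\chi^{2}$ divergence gives
\[
I(X_{1};B_{1}|X_{2})=I(X_{1};Z)\leq\frac{p(1-p)b^{2}}{\Pr\{Z=0\}\Pr\{Z=1\}}
\leq\frac{wb^{2}}{1-b^{2}}=w\kappa.
\]
Given $X_{2}$, the state of $B_{2}$ has diagonal $(1-\eta,\eta)$ and determinant
$w\eta(1-\eta)$. Its smaller eigenvalue $\mu$ therefore satisfies
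$w\eta(1-\eta)\leq\mu\leq\eta$. The outputs are pure, so
$I(X_{1};B_{2}|X_{2})\geq\mu\ln(1/\mu)\geq w\kappa$, as required.

Write $H_{2}$ for the binary entropy. The diagonal of $B_{2}$ is always
$(1-\eta,\eta)$, so every point of (\ref{eq:SI-region}) has
$R_{1}+R_{2}\leq H_{2}(\eta)$.

Now use the channel in blocks of length
$\ell=\lceil1/(\eta\sqrt{\ln(1/\eta)})\rceil$. In each block, Sender~1 repeats a
uniform bit $U_{1}$ and Sender~2 sends a uniform string $U_{2}$. Given $U_{2}$,
Receiver~2 holds an equal mixture of two pure states with overlap
$(1-2\eta)^{\ell}$. Theorem~\ref{thm:HK} for the blocked channel, with
$Q,W_{1},W_{2}$ constant, achieves rates per channel use given by
\[
\ell R_{1}=I(U_{1};Z^{\ell}),\qquad
\ell R_{2}=I(U_{2};B_{2}^{\ell})
=\ell H_{2}(\eta)-H_{2}\Big(\frac{1-(1-2\eta)^{\ell}}{2}\Big).
\]
As $\eta\rightarrow0$ we have $\ell\eta\rightarrow0$, so the last entropy tends
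to zero. We also have $\ell b^{2}\rightarrow\infty$. A majority vote on
$Z^{\ell}$ misses $U_{1}$ with probability at most $e^{-\ell b^{2}/2}$, so
$I(U_{1};Z^{\ell})\rightarrow\ln2$ by Fano's inequality. Hence
$R_{1}+R_{2}>H_{2}(\eta)$ for all sufficiently small $\eta$, and this achievable
pair lies outside every region (\ref{eq:SI-region}).
\end{example}

\section{Outlook}

For memoryless classical-quantum channels, simultaneous decoding follows from an
entropy estimate that handles one codebook at a time. The tilting method gives
more in other directions, including one-shot bounds in terms of hypothesis
testing and entanglement-assisted codes~\cite{S21,W26}. We have not recovered
those results, and it would be interesting to know whether a version of
Lemma~\ref{lem:split} relative to a reference state does so. We also make no
claim that our error exponent is optimal. Finally, Example~\ref{ex:strong}
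reopens the question of the capacity region under the single-letter
conditions~(\ref{eq:SI}).

\appendices

\section{The Error of the Square-Root Measurement}\label{app:SRM}

The next lemma is a known consequence of the relation between the square-root
measurement and collision entropy~\cite{BG14}. The right side of its inequality
is the conditional entropy of a uniform message given the quantum system.

\begin{lemma}\label{lem:SRM}
For states $\sigma_{1},\ldots,\sigma_{N}$ with average $\tau$, the measurement
(\ref{eq:SRM}) satisfies
\[
\pe\leq\frac{1}{N}\sum_{m}H(\sigma_{m})+\Tr\{\tau\ln(N\tau)\}.
\]
\end{lemma}

\begin{proof}
Fix $m$ and put $T=\sigma_{m}^{1/2}G^{-1/2}\sigma_{m}^{1/2}$. Since
$\Tr\{(T-\sigma_{m}^{1/2})^{2}\}\geq0$,
\[
\Tr\{\Lambda_{m}\sigma_{m}\}=\Tr\{T^{2}\}
\geq2\Tr\{\sigma_{m}^{3/2}G^{-1/2}\}-1
\geq1+\Tr\{\sigma_{m}(\ln\sigma_{m}-\ln G)\}.
\]
For the last step, let $a_{i}$ and $g_{j}$ be the nonzero eigenvalues of
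$\sigma_{m}$ and $G$, with eigenvectors $|u_{i}\rangle$ and $|v_{j}\rangle$.
Average the inequality $2\sqrt{z}-1\geq1+\ln z$ at $z=a_{i}/g_{j}$ with the
probability weights $a_{i}|\langle u_{i}|v_{j}\rangle|^{2}$. The lemma follows on
averaging over $m$, because $G=N\tau$.
\end{proof}

\section{Eigenvalues of Tensor Product States}\label{app:iid}

\begin{lemma}\label{lem:iid}
Let $\sigma$ be the tensor product of $n$ IID copies of a random state with
expected entropy $h$, and let $\gamma>0$. There is an $s\in(0,1]$, independent of
$n$ and $t$, such that with $\epsilon_{n}\equiv e^{-ns\gamma/2}/s$,
\[
\E\,\Phi_{t}(\sigma)\leq
\begin{cases}
\epsilon_{n}&\text{if }0\leq t\leq e^{n(h-\gamma)},\\
\ln t-nh+\epsilon_{n}&\text{if }t\geq e^{n(h+\gamma)}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Measure the $i$th factor of $\sigma$ in its own eigenbasis, and let $\lambda_{i}$
be the eigenvalue found. The $\lambda_{i}$ are IID, take finitely many positive
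values, and have $\E\ln\lambda_{1}=-h$. With
$\lambda=\lambda_{1}\cdots\lambda_{n}$, we have
$\E\,\Phi_{t}(\sigma)=\E\ln(1+t\lambda)$. Since
$\ln\E\lambda_{1}^{s}=-sh+O(s^{2})$ as $s\rightarrow0$, we can fix $s\in(0,1]$
with
\[
\E\lambda^{s}\leq e^{-ns(h-\gamma/2)},\qquad
\E\lambda^{-s}\leq e^{ns(h+\gamma/2)}.
\]
For $u\geq0$ we have $\ln(1+u)\leq u^{s}/s$, because $(1+u)^{s}\leq1+u^{s}$.
Taking $u=t\lambda$ proves the first case. For the second, write
$\ln(1+t\lambda)=\ln t+\ln\lambda+\ln(1+1/(t\lambda))$ and take $u=1/(t\lambda)$.
\end{proof}

\end{document}
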